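\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\vi}{\mathsf{V}}

\title{LP-type Problems and Acyclic Violator Spaces:\\ A Short Proof of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} proved that three frameworks for optimization are equivalent: \emph{abstract LP-type problems}, \emph{concrete LP-type problems}, and \emph{acyclic violator spaces}. We give a shorter proof, consisting of three direct verifications of the axioms. Its main step makes an abstract problem concrete by sorting. List all sets of constraints by increasing value, with larger sets first in case of a tie; the optimal solution for a set of constraints is then its first superset in the list.

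\medskip\noindent
\emph{Key words:} LP-type problem, generalized linear programming, violator space, concrete representation
\end{abstract}

\section{Introduction}

LP-type problems were introduced by Sharir and Welzl \cite{SW} to isolate the properties of linear programming on which their randomized algorithm depends. The same properties are shared by many nonlinear problems in geometry \cite{MSW}. The data are a set $H$ of \emph{constraints} and, for each $G\subseteq H$, a \emph{value} $w(G)$, to be thought of as the least cost at which the constraints in $G$ can be met.

\begin{defn}
Let $H$ be a finite set, $(W,\leq)$ a linearly ordered set, and $w\colon 2^H\to W$. We call $(H,w,W,\leq)$ an \emph{abstract LP-type problem} if the following hold whenever $F\subseteq G\subseteq H$ and $h\in H$.
\begin{center}
\begin{tabular}{ll}
Monotonicity: & $w(F)\leq w(G)$.\\
Locality: & If $w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$.
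\end{tabular}
\end{center}
A \emph{basis of $G$} is an inclusion-minimal $B\subseteq G$ with $w(B)=w(G)$.
\end{defn}

The standard example is the smallest enclosing ball problem. There the constraints are points, $w(G)$ is the least radius of a ball containing $G$, and a basis of $G$ is a minimal subset that forces this radius.

The definition speaks of values, but it mentions neither solutions nor feasible regions. G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} \cite{GMRS} showed that these can always be supplied: every abstract LP-type problem has the same bases as a \emph{concrete} one, in which one minimizes over an intersection of sets. They also showed that the values can be discarded. It suffices to record which constraints violate which sets, and the structures so obtained are exactly the \emph{acyclic violator spaces}. This threefold equivalence is the main theorem of \cite{GMRS}, and it goes back to a report of Matou\v{s}ek and \v{S}kovro\v{n} \cite{MS}. It has recently been used in scenario optimization by Calafiore \cite{Cal}, who also represents LP-type problems by linear programs.

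The proof in \cite{GMRS} follows the cycle
\[
\text{abstract}\ \longrightarrow\ \text{acyclic}\ \longrightarrow\ \text{concrete}\ \longrightarrow\ \text{abstract}.
\]
Its first step (Proposition~13 there) rests on an induction showing that adding non-violators preserves the value, and on a comparison between equal values and equal violator sets (Lemmas~11 and~12). Its second step (Proposition~14) builds feasible regions out of equivalence classes of bases, and needs two more lemmas (15 and~16) to match up the bases. The third step is left to the reader. We know of no simpler proof in the literature, although we have not been able to compare the arguments in \cite{MS} and in the thesis \cite{Sko}.

We go around the cycle in the opposite direction, and then none of the four lemmas is needed. What makes this possible is a direct passage from abstract to concrete problems that uses neither violators nor bases. The points are all subsets of $H$, a point satisfies the constraints that it contains, and the order is obtained by sorting. One application of locality shows that this works. The other two steps are as short, and we give them in full.

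Several ingredients have earlier sources. The optimal points of our construction turn out to be the maximal sets with a given set of violators. Within violator spaces, such sets have been studied by Brise and G\"artner \cite{BG} as \emph{anti-bases}, and by Kempner and Levit \cite{KL1,KL2} as values of a weak closure operator. Here they emerge from the sorting, and nothing has to be proved about them beforehand. Our second step uses the familiar fact that a feasible optimum of a relaxation is optimal; see, e.g., \cite[Example~1]{Cal}. In the third step, the ordered set of values is the one constructed in \cite{GMRS}, and only the direct verification differs.

Section~\ref{sec:results} recalls the other two frameworks and states the theorem. Section~\ref{sec:proof} contains the proof and an example.

\section{Structural Results}\label{sec:results}

All notions in this section are those of \cite{GMRS}.

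\subsection{Concrete LP-type problems}

\begin{defn}
A \emph{concrete LP-type problem} consists of a linearly ordered set $(X,\preceq)$ and a finite family $(S_h)_{h\in H}$ of subsets of $X$ such that, for each $G\subseteq H$, the set $\bigcap_{h\in G}S_h$ is empty or has a least element. (For $G=\emptyset$ this set is $X$.) We write
\[
m(G)=\min\bigcap_{h\in G}S_h ,
\]
with $m(G)=+\infty$ if the intersection is empty. A \emph{basis of $G$} is an inclusion-minimal $B\subseteq G$ with $m(B)=m(G)$.
\end{defn}

The sets $S_h$ may repeat, so the family is the multiset of \cite{GMRS} with its members labelled by $H$. We regard $+\infty$ as an additional point that is larger than all others and belongs to every $S_h$. Then $m(G)$ is always the least point of the intersection, and infeasible sets need no separate treatment.

\subsection{Violator spaces}

In the third framework, each set $G$ is assigned only the set $\vi(G)$ of its \emph{violators}. For enclosing balls, these are the points outside the smallest ball around $G$.

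\begin{defn}
Let $H$ be a finite set and $\vi\colon 2^H\to 2^H$. We call $(H,\vi)$ a \emph{violator space} if the following hold whenever $F\subseteq G\subseteq H$.
\begin{center}
\begin{tabular}{ll}
Consistency: & $G\cap\vi(G)=\emptyset$.\\
Locality: & If $G\cap\vi(F)=\emptyset$, then $\vi(F)=\vi(G)$.
\end{tabular}
\end{center}
A \emph{basis of $G$} is an inclusion-minimal $B\subseteq G$ with $\vi(B)=\vi(G)$. A set $B$ is a \emph{basis} if it meets $\vi(F)$ for every $F\subsetneq B$.
\end{defn}

By locality, a basis of $G$ is a basis.

\begin{defn}
For a basis $B$, let $[B]$ be the class of all bases with violator set $\vi(B)$. Write $[B]\leq_0[C]$ if $B'\cap\vi(C')=\emptyset$ for some $B'\in[B]$ and $C'\in[C]$, and let $\leq_1$ be the transitive closure of $\leq_0$. The violator space is \emph{acyclic} if $\leq_1$ is antisymmetric.
\end{defn}

Consistency makes $\leq_0$ reflexive, so in an acyclic space $\leq_1$ is a partial order.

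Two problems with the same set $H$, from any of the three frameworks, are \emph{basis-equivalent} if every $G\subseteq H$ has the same bases in both. We can now state the theorem.

\begin{thm}[{\cite[Theorem~8]{GMRS}}]\label{thm:main}
Given an abstract LP-type problem, a concrete LP-type problem, or an acyclic violator space, there exist basis-equivalent problems of the other two kinds.
\end{thm}

\section{Equivalence of the Three Frameworks}\label{sec:proof}

The bases of $G$ are defined in the same way in all three frameworks, from the mapping $w$, $m$, or $\vi$. Say that two mappings $\varphi$ and $\psi$ on $2^H$ \emph{match} if
\[
\varphi(F)=\varphi(G)\iff\psi(F)=\psi(G)\qquad\text{for all }F\subseteq G\subseteq H.
\]
Problems with matching mappings are basis-equivalent, and matching is transitive. Theorem~\ref{thm:main} therefore follows from the next three propositions.

\subsection{Abstract LP-type Problems yield Concrete LP-type Problems}

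\begin{prop}\label{prop:A}
For every abstract LP-type problem $(H,w,W,\leq)$ there is a concrete LP-type problem whose mapping $m$ matches $w$.
\end{prop}

\begin{proof}
Let $X=2^H$ and $S_h=\{A\subseteq H: h\in A\}$. Order $X$ by increasing $w$, break ties by decreasing cardinality, and break the remaining ties arbitrarily. As $X$ is finite, this is a concrete LP-type problem, and $m(G)$ is the first superset of $G$. Since $G\subseteq m(G)$ and $m(G)\preceq G$, we have
\begin{equation}\label{eq:value}
w(m(G))=w(G).
\end{equation}
Hence $m(F)=m(G)$ implies $w(F)=w(G)$.

Conversely, let $F\subseteq G$ with $w(F)=w(G)$, and put $M=m(F)$. Suppose that there is an $h\in G\setminus M$. The set $M\cup\{h\}$ contains $F$, so it comes after $M$ despite having more elements. Thus $w(M)<w(M\cup\{h\})$. By \eqref{eq:value}, locality applies to $F\subseteq M$, and we get
\[
w(F)<w(F\cup\{h\})\leq w(G),
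\]
a contradiction. So $M$ contains $G$. Being first among the supersets of $F$, it is first among those of $G$, that is, $m(G)=M=m(F)$.
\end{proof}

\subsection{Concrete LP-type Problems yield Acyclic Violator Spaces}

\begin{prop}\label{prop:B}
For every concrete LP-type problem, $\vi(G)=\{h\in H: m(G)\notin S_h\}$ defines an acyclic violator space, and $\vi$ matches $m$.
\end{prop}

\begin{proof}
For any $F,G\subseteq H$, the condition $F\cap\vi(G)=\emptyset$ says that $m(G)\in\bigcap_{h\in F}S_h$. This gives consistency, as well as
\begin{equation}\label{eq:feasible}
F\cap\vi(G)=\emptyset\ \Longrightarrow\ m(F)\preceq m(G).
\end{equation}
Using in turn consistency, \eqref{eq:feasible}, and the definition of $\vi$, we obtain
\[
\vi(F)=\vi(G)\ \Rightarrow\ F\cap\vi(G)=G\cap\vi(F)=\emptyset\ \Rightarrow\ m(F)=m(G)\ \Rightarrow\ \vi(F)=\vi(G).
\]
So these conditions are equivalent, and $\vi$ matches $m$. Locality follows too, because for $F\subseteq G$ the condition $F\cap\vi(G)=\emptyset$ holds by consistency. Finally, the equivalence shows that $[B]\mapsto m(B)$ is well defined and injective. By \eqref{eq:feasible}, this mapping carries $\leq_0$, and hence $\leq_1$, into the linear order $\preceq$. Thus $\leq_1$ is antisymmetric.
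\end{proof}

\subsection{Acyclic Violator Spaces yield Abstract LP-type Problems}

\begin{prop}\label{prop:C}
For every acyclic violator space $(H,\vi)$ there is an abstract LP-type problem $(H,w,W,\leq)$ such that $w$ matches $\vi$.
\end{prop}

\begin{proof}
Let $W$ be the finite set of classes of bases, and let $\leq$ be a linear extension of $\leq_1$. Put $w(G)=[B]$, where $B$ is any basis of $G$. By the definition of the classes, $w$ is well defined, and $w(F)=w(G)$ holds exactly if $\vi(F)=\vi(G)$. In particular, $w$ matches $\vi$.

Let $F\subseteq G$, and let $B$ and $C$ be bases of $F$ and $G$, respectively. Then $B\cap\vi(C)\subseteq G\cap\vi(G)=\emptyset$, so $[B]\leq_0[C]$. This proves monotonicity. Consequently,
\[
w(G)<w(G\cup\{h\})\iff\vi(G)\neq\vi(G\cup\{h\})\iff h\in\vi(G).
\]
For the second equivalence, note that $h\notin\vi(G\cup\{h\})$ by consistency, while if $h\notin\vi(G)$, then $G\cup\{h\}$ is disjoint from $\vi(G)$ and locality of $\vi$ applies. Whether $h\in\vi(G)$ depends only on $h$ and $w(G)$, so $w$ satisfies locality.
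\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{An Example}

Consider the smallest enclosing ball problem for the points $a=0$, $b=1$, $c=2$ on the real line, with $w(\emptyset)=-\infty$. The columns of the following table are sorted as in Proposition~\ref{prop:A}.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}\hline
$G$ & $\emptyset$ & $a$ & $b$ & $c$ & $ab$ & $bc$ & $abc$ & $ac$\\ \hline
$w(G)$ & $-\infty$ & $0$ & $0$ & $0$ & $1/2$ & $1/2$ & $1$ & $1$\\ \hline
$m(G)$ & $\emptyset$ & $a$ & $b$ & $c$ & $ab$ & $bc$ & $abc$ & $abc$\\ \hline
$\vi(G)$ & $abc$ & $bc$ & $ac$ & $ab$ & $c$ & $a$ & $\emptyset$ & $\emptyset$\\ \hline
\end{tabular}
\end{center}
Each of the three mappings gives $ac$ as the only basis of $abc$. The rule for ties is essential. If $ac$ came before $abc$, every set would be its own first superset, and the basis of $abc$ in the concrete problem would be $abc$. The tie between $ab$ and $bc$ is harmless, since matching concerns only nested sets.

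The point $ac$ is not of the form $m(G)$, so deleting it from $X$ leaves $m$ unchanged. In any instance we may delete all such points. By the proof of Proposition~\ref{prop:B}, exactly one point then remains for each class of bases, and the representation is as small as the one in \cite{GMRS}.

\section{Conclusions}

We have proved the equivalence theorem by making an abstract problem concrete first, and reading off its violator space from the optimal points afterwards. The three constructions preserve violators as well as bases, since $h$ violates $G$ exactly if the relevant mapping differs on $G$ and $G\cup\{h\}$. By \eqref{eq:value}, the concrete representation also retains the original values, as the costs of its optimal points.

The proof further yields a normal form. Identify $2^H$ with the vertex set $\{0,1\}^H$ of a cube. Then every LP-type problem on $H$ is basis-equivalent to minimization over these vertices, in a suitable linear order, with constraint $h$ requiring $x_h=1$. These constraints are distinct, they have a common point, and they are the same for all problems on $H$. Only the order of the vertices depends on the problem.

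\end{document}
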